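# THE DEGREE OF DESCENT CURVES IN POLYNOMIAL VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed semialgebraic ordering cone in $\mathbb R^m$, $m\ge2$, we determine how the degree of the curves needed to test local weak minimality of a polynomial vector function grows, in the worst case, with the number $n\ge2$ of variables. For quadratic functions this degree is $3$ if $m=2$, and it has exact order $n^{m-1}$ if $m\ge3$. For functions of any fixed higher degree it is exponential in $n$. For $m\ge3$, the worst order of a strict local minimum point of a quadratic function also grows like $n^{m-1}$.

*Mathematics Subject Classification:* 90C29, 90C20, 90C46, 14P10.

*Key words:* Vector optimization, Optimality conditions, Quadratic maps, Łojasiewicz exponent.

**Contents**

1. Introduction
2. An Upper Bound for Polynomial Vector Functions
3. A Pair of Determinantal Curves with High Contact
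4. A Lower Bound for Quadratic Vector Functions
5. A Lower Bound for Cubic Vector Functions
6. Optimality Conditions

## 1. Introduction

Let $\mathbb R^m$, $m\ge2$, be ordered by a closed convex cone $C$ which is pointed and has nonempty interior, and let $f:\mathbb R^n\to\mathbb R^m$. First order optimality conditions examine $f$ along half-lines, and second order conditions in the style of [4] examine it along parabolas. Half-lines are enough if $f$ is $C$-convex, that is, if
$$tf(x)+(1-t)f(y)-f(tx+(1-t)y)\in C$$
whenever $0<t<1$. Cusano, Fini and La Torre [6, Example 5.1] exhibit a nonconvex polynomial problem whose parabolic conditions hold at a nonoptimal point, and they question whether parabolas are the right test curves. Here we determine what degree is needed in their place for polynomial data.

**Definition 1.1.** We call $x_0$ a *local weak minimum point* if $f(x)-f(x_0)\notin-\operatorname{int}C$ for all $x$ near $x_0$. We call it a *strict local minimum point* if $f(x)-f(x_0)\notin-C$ for all $x\ne x_0$ near $x_0$. It is *of order* $\alpha$ (see [9, 12]) if, for some $c>0$ and all $x$ near $x_0$,
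$$\operatorname{dist}(f(x)-f(x_0),-C)\ge c\|x-x_0\|^\alpha .$$

**Definition 1.2.** A *descent curve* at $x_0$ is a polynomial map $\gamma:\mathbb R\to\mathbb R^n$ with $\gamma(0)=x_0$ and $f(\gamma(t))-f(x_0)\in-\operatorname{int}C$ for all small $t>0$.

Consider all polynomial functions $f:\mathbb R^n\to\mathbb R^m$ of degree at most $d$. Let $K_C(n,d)$ be the least $K$ such that a descent curve of degree at most $K$ exists at every point which is not a local weak minimum point. Let $L_C(n,d)$ be the infimum of the $\alpha$ such that every strict local minimum point is of order $\alpha$. For fixed $d$, a fixed semialgebraic cone $C$ and $n\ge2$, we prove in Theorem 6.2 that
$$K_C(n,d)=\begin{cases}3,& d=2,\ m=2,\\ \Theta(n^{m-1}),& d=2,\ m\ge3,\\ 2^{\Theta(n)},& d\ge3,\end{cases}$$
and that $L_C(n,2)=\Theta(n^{m-1})$ for $m\ge3$. The lower bounds hold for every $C$.

For scalar problems, parabolas suffice for a cubic polynomial [1], and for a semialgebraic function after a generic linear perturbation [8]. Conditions along curves of higher order are studied in [10]. The general effective versions of the curve selection lemma [3] and of the Łojasiewicz inequality [13] are exponential in $n$. The standard examples of exponential growth use the chain $x_{j+1}=x_j^2$, so they need either a quartic or a number of quadratics that grows with $n$.

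For a fixed number $m$ of quadratics, complexity and degree bounds of the form $n^{O(m)}$ go back to [2, 11]. Hölder exponents independent of $n$ are known for one quadratic [14] and for systems of convex quadratics [18]. Our upper bound is a count of critical points of a known type (compare [16]). The main new point is the matching lower bound, which shows in particular that three nonconvex quadratics admit no exponent independent of $n$. The closest work we know is [7], where plane determinantal curves are used to show that an intersection of three real quadrics can have on the order of $n^2$ components. We also use the idea, developed in [17], that one real plane curve has determinantal representations with different signs.

We shall use the following standard facts.

- **Scalarization.** Fix $e\in\operatorname{int}C$. Put $\Pi=\{\xi:\xi e=1\}$ and $\Delta=C^*\cap\Pi$, where $C^*$ is the dual cone. Then $\Delta$ is a convex body in $\Pi$. The function $\sigma(y)=\max_{\xi\in\Delta}\xi y$ is negative exactly on $-\operatorname{int}C$ and nonpositive exactly on $-C$.
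- **Semialgebraic sets** [5]. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function on $(0,1)$ is monotone near $0$ and has a convergent Puiseux expansion there. A semialgebraic set and its Zariski closure have the same dimension.
- **Bézout's theorem** [15]. Consider $h+h'$ polynomial equations on $\mathbb C^h\times\mathbb C^{h'}$, of degrees at most $(d_i,d_i')$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $a^hb^{h'}$ in $\prod_i(d_ia+d_i'b)$.

In local estimates, $c$ denotes a positive constant which may depend on the function considered.

## 2. An Upper Bound for Polynomial Vector Functions

In this section $C$ is semialgebraic, $f$ has degree at most $d$ with $d\ge2$, and $f(0)=0$. Put
$$\phi(r)=\min\{\sigma(f(x)):\|x\|_\infty=r\}.$$

**Lemma 2.1.** *There are an integer $D\le c(C,d)\,n^{m-1}(d-1)^n$ and a semialgebraic selection $x(r)$, $0<r<r_0$, of minimizers with the following property. For every linear form $l$, some nonzero polynomial of degree at most $D$ vanishes at all the points $(l\,x(r),\phi(r))$.*

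*Proof.* The graph $G=\{(y,\xi)\in\mathbb R^m\times\Delta:\xi y=\sigma(y)\}$ of $\partial\sigma$ is semialgebraic. By monotonicity $(y,\xi)\mapsto y+\xi$ is injective on $G$, so $\dim G\le m$. Hence $G$ lies in an $m$-dimensional algebraic set $V\subset\mathbb C^m\times\Pi_{\mathbb C}$ defined by $m-1$ polynomials. Let $\kappa=\kappa(C)$ bound their degrees.

Partition $\mathbb R^n\setminus\{0\}$ into the cones over the relatively open proper faces of $[-1,1]^n$. Let $\Sigma$ be one of them, of dimension $h$. Let $J$ be the set of the $h-1$ indices with $|x_j|<\|x\|_\infty$ on $\Sigma$. If $x\in\Sigma$ minimizes $\sigma(f(x)+b)+v\cdot x$ subject to $\|x\|_\infty=r$, there is $\xi$ such that
$$(f(x)+b,\xi)\in G,\qquad \xi\,\partial_jf(x)+v_j=0\quad(j\in J).\tag{2.1}$$

Replacing $G$ by $V$, we obtain $h+m-2$ equations in the $h+m-1$ complex unknowns $(x,\xi)$, where $x$ lies in the complex span of $\Sigma$. The set of all solutions $(x,\xi,b,v_J)$ is isomorphic to $\mathbb C^h\times V$. It has dimension $h+m$, while there are $h+m-1$ parameters $(b,v_J)$. Thus, for $(b,v)$ outside a proper algebraic set, the solutions $(x,\xi)$ form a curve, possibly empty, without isolated points.

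We intersect this curve with a generic hyperplane. The first $m-1$ equations have degrees at most $d\kappa\,(d-1,1)$, and the other $h$ have degrees at most $(d-1,1)$. By Bézout's theorem the degree of the curve is at most
$$D_0=(d\kappa)^{m-1}\binom{n+m-1}{m-1}(d-1)^n .$$
Its image under $(x,\xi)\mapsto(l\,x,\xi f(x))$ therefore lies on a plane curve of degree at most $D=(d+1)D_0$.

Choose a real $(b,v)$ such that $\varepsilon(b,v)$ avoids the exceptional sets of all the cones for small $\varepsilon>0$. For the parameters $\varepsilon(b,v)$, select semialgebraically a minimizer $x(r,\varepsilon)$ and a multiplier $\xi(r,\varepsilon)$ as in (2.1). Their limits $x(r),\xi(r)$ as $\varepsilon\downarrow0$ exist and are semialgebraic. Moreover $x(r)$ is a minimizer for $\phi(r)$, and $\xi(r)f(x(r))=\phi(r)$.

There are $r_0>0$ and a single cone $\Sigma$ such that, for each $r<r_0$, we have $x(r,\varepsilon)\in\Sigma$ for all small $\varepsilon$. Normalize the equations of the corresponding plane curves to have coefficient vectors of norm one. Any cluster point of these polynomials as $\varepsilon\downarrow0$ has the required property. $\square$

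**Theorem 2.2.** *Let $D$ be as in Lemma 2.1.*

(i) *If $0$ is not a local weak minimum point, there is a descent curve at $0$ of degree at most $D$.*

(ii) *If $0$ is a strict local minimum point, it is of order $D$.*

*Proof.* For small $r>0$ the semialgebraic function $\phi$ is negative in case (i) and positive in case (ii). It tends to $0$, so $|\phi|$ is continuous and strictly increasing near $0$. Regarding $x(r)$ as a function of $|\phi(r)|$, we obtain
$$x(r)=\chi(t),\qquad|\phi(r)|=t^p.$$
Here $\chi$ is a convergent real power series with $\chi(0)=0$, and we may assume that no integer larger than $1$ divides $p$ and all the exponents occurring in $\chi$.

Choose $l$ vanishing on none of the nonzero coefficients of $\chi$, and let $R$ be the polynomial given by Lemma 2.1. The $p$ series $l\chi(\zeta t)$, where $\zeta^p=1$, are distinct roots of the nonzero polynomial $R(\,\cdot\,,\pm t^p)$, the sign being that of $\phi$. Hence $p\le D$.

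In case (i), the Taylor polynomial $\gamma$ of $\chi$ of degree $p$ satisfies $\sigma(f(\gamma(t)))=-t^p+O(t^{p+1})$, so it is a descent curve. In case (ii), $r=O(t)$ gives $\phi(r)\ge cr^p$. The conclusion follows because $\sigma(y)$ is at most a constant times $\operatorname{dist}(y,-C)$. $\square$

## 3. A Pair of Determinantal Curves with High Contact

In this section we construct two matrix pencils of size $N+1$ whose determinantal curves have a contact of order at least $N^2/8$. Their vanishing eigenvalues change sign in opposite directions.

Fix an odd integer $N\ge5$. Rows and columns are indexed by $0,\dots,N$. Let $a_0=1$ and $a_N=0$, and let $a_1,\dots,a_{N-1}$ be distinct positive numbers. Let $Y$ have entries $Y_{i+1,i}=a_i$ and zeros elsewhere. Put $H=\operatorname{diag}(-1,1,\dots,1)$, $L=Y-\rho I$, $\delta=\tau-\rho^2$ and
$$A(\tau,\rho)=L^THL+\delta H,\qquad B(\tau,\rho)=LHL^T+\delta H .$$
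The terms in $\rho^2$ cancel. Both matrices are symmetric, tridiagonal and affine in $(\tau,\rho)$, with entries
$$A_{00}=1-\tau,\qquad A_{ii}=\tau+a_i^2\ \ (i\ge1),\qquad A_{i,i+1}=-\rho a_i,$$
$$B_{00}=-\tau,\qquad B_{11}=\tau-1,\qquad B_{ii}=\tau+a_{i-1}^2\ \ (i\ge2),\qquad B_{i,i+1}=-\rho H_{ii}a_i .$$
Since $(HL^T)(HL)$ and $(HL)(HL^T)$ have the same characteristic polynomial, $\det A=\det B$.

Let $\mathcal P$ be the space of symmetric matrices $P$ with $P_{ij}=0$ unless $i$ and $j$ are both even. Its dimension is $M=(N+1)(N+3)/8$.

**Lemma 3.1.** *Let $a_1,\dots,a_{N-1}$ and $P\in\mathcal P$ be small enough. Then $\det(B(\tau,\rho)+P)$ has a simple zero $\rho=r_P(\tau)>0$ for $\tau\in[\frac13,\frac23]$, analytic in $(\tau,P)$, with $r_P''<0$ and the following properties.*

(i) *$A(\tau,r_0(\tau))$ is positive definite on the vectors whose entry $0$ vanishes. Its kernel is spanned by an analytic vector $p(\tau)$ with $p_0=1$, all $p_i>0$, and $p_2'\neq0$.*

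(ii) *$B(\tau,r_P(\tau))+P$ is positive definite on the vectors whose entries $0$ and $1$ vanish. Its kernel is spanned by an analytic vector $q(\tau)$ with $q_0=1$, $q_1>0$ and $q_1'>0$.*

(iii) *There are positive analytic functions $\beta,\tilde\beta$ such that, for all $(\tau',\rho')$,*
$$p(\tau)^TA(\tau',\rho')p(\tau)=\beta(\tau)\,[r_0(\tau)+r_0'(\tau)(\tau'-\tau)-\rho'],$$
$$q(\tau)^T(B(\tau',\rho')+P)q(\tau)=-\tilde\beta(\tau)\,[r_P(\tau)+r_P'(\tau)(\tau'-\tau)-\rho'].$$

*Proof.* In the limiting case $a_1=\dots=a_{N-1}=0$, $P=0$, we have
$$A=\begin{pmatrix}1-\tau&-\rho\\-\rho&\tau\end{pmatrix}\oplus\tau I,\qquad B=\begin{pmatrix}-\tau&\rho\\ \rho&\tau-1\end{pmatrix}\oplus\tau I.$$
The determinant has the simple zero $\sqrt{\tau(1-\tau)}$, whose second derivative is negative, and $q_1=1/p_1=\sqrt{\tau/(1-\tau)}$. The implicit function theorem and continuity give $r_P$, $p$, $q$, the two definiteness statements and the inequalities for $q_1$.

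For $i\ge1$, rows $i,\dots,N$ of $Ap=0$ give $p_i=\rho a_{i-1}p_{i-1}G_i$. Here $G_i>0$ is the first diagonal entry of the inverse of the block of $A$ with indices $i,\dots,N$. Thus $p_i>0$. Row $0$ gives $\rho p_1=1-\tau$. Hence $p_2/a_1=(1-\tau)G_2$ is $C^1$-close to $(1-\tau)/\tau$, and $p_2'\ne0$.

The left-hand sides in (iii) are affine in $(\tau',\rho')$. Differentiating the kernel equations shows that they vanish on the tangent lines of the respective curves. In the limiting case their coefficients of $\rho'$ are $-2p_1<0$ and $2q_1>0$, and these signs persist. $\square$

From now on the numbers $a_i$ are fixed. Denote the cofactors of $B$ by $B^{ij}$.

**Lemma 3.2.** *The $M$ functions $B^{ij}(\tau,r_0(\tau))$, with $i\le j$ both even, are linearly independent.*

*Proof.* Substituting $\rho^2=\tau-\delta$, write $\det B=F(\tau,\delta)$. This polynomial has degree $N+1$ in $\tau$, with leading coefficient $-1$. Moreover
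$$F(\tau,0)=\det H\,(\det L)^2=-\tau^{N+1},\qquad F(0,\delta)=a_1^2\cdots a_{N-1}^2\,\delta+O(\delta^2),$$
the second formula following by expansion along row $0$. By Eisenstein's criterion at the prime $\delta$, the polynomial $F$ is irreducible over $\mathbb C$.

Since $B$ is tridiagonal,
$$B^{ij}=\pm\rho^{\,j-i}a_i\cdots a_{j-1}\det B_{<i}\,\det B_{>j},\tag{3.1}$$
where $B_{<i}$ and $B_{>j}$ are the principal blocks with the indicated indices. For even $i,j$, this is a polynomial in $(\tau,\delta)$ of degree at most $N$ in $\tau$. A linear combination of these polynomials which vanishes on our arc is divisible by $F$. It therefore vanishes identically.

Suppose that such a combination is nontrivial, and let $g$ be the least value of $j-i$ occurring in it. Divide by $\rho^g$, put $\rho=0$, and divide by $B_{00}\cdots B_{NN}$. By (3.1) we obtain a nontrivial relation among the functions $1/(B_{ii}\cdots B_{i+g,i+g})$. The diagonal entries of $B$ have distinct zeros. So the term with the smallest $i$ has a pole which no other term has, a contradiction. $\square$

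**Proposition 3.3.** *There are $\bar\tau\in(\frac13,\frac23)$ and an even integer $\mu\ge\max\{4,N^2/8\}$ such that, for every small real $\eta$, some small $P\in\mathcal P$ satisfies*
$$r_P(\tau)-r_0(\tau)=\eta(\tau-\bar\tau)^\mu+O(|\tau-\bar\tau|^{\mu+1}).\tag{3.2}$$

*Proof.* The differential of $P\mapsto r_P$ at $0$ is $P\mapsto-\sum P_{ij}B^{ij}/\partial_\rho\det B$. By Lemma 3.2 its image is an $M$-dimensional space of analytic functions. Choose $\bar\tau$ where the Wronskian of this space is nonzero. Then $P\mapsto(r_P^{(j)}(\bar\tau))_{0\le j<M}$ is a local diffeomorphism at $0$. This gives (3.2) with $\mu$ the largest even integer less than $M$. Finally $\mu\ge M-2\ge\max\{4,N^2/8\}$. $\square$

## 4. A Lower Bound for Quadratic Vector Functions

We now rotate the two curves about the $\tau$-axis in $\mathbb R^{m-1}$. Each of the $m-3$ angular variables will multiply the order of contact by $N$.

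**Theorem 4.1.** *Let $m\ge3$, let $N\ge5$ be odd, and let $n\ge m2^mN$. There are an integer $\alpha\ge N^{m-1}/8$ and quadratic functions $f^\pm:\mathbb R^n\to\mathbb R^m$, vanishing at $0$, with the following properties.*

(i) *The origin is not a local weak minimum point of $f^+$, but $\|f^+(x)\|=O(\|x\|^\alpha)$ as $x\to0$ with $f^+(x)\in-C$. Every descent curve at $0$ has degree at least $\alpha/2$.*

(ii) *The origin is a strict local minimum point of $f^-$, and it is of no order less than $\alpha$.*

*Both functions are $C$-convex when $m-1$ suitable variables are held fixed.*

*Proof.* Put $k=m-2$ and $\alpha=\mu N^{k-1}$. Take $P$ as in (3.2), with $\eta>0$ for $f^+$ and $\eta<0$ for $f^-$. We shall use $k2^kN+(k+1)(N+1)/2\le n$ variables and a base point $x_0$, which can then be translated to $0$. Further variables $x'$ can be added through the term $\|x'\|^2e$ without affecting any assertion.

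*Step 1: two families of quadratic forms.* Let $\Gamma_1,\dots,\Gamma_k$ be real symmetric matrices of size $2^k$ which anticommute and satisfy $\Gamma_j^2=I$. For instance, take exterior multiplication by the $j$th basis vector of $\mathbb R^k$ plus its adjoint. For $s\in\mathbb R^k$ put $\Gamma(s)=\sum s_j\Gamma_j$, and on $E=(\mathbb R^{2^k})^k$ define
$$W(s)=\Gamma_1\Gamma(s)\oplus\dots\oplus\Gamma_{k-1}\Gamma(s)\oplus\Gamma(s).$$
Then $W$ is linear in $s$, and $W(s)^TW(s)=\|s\|^2I$. Fix $z=z_1+\dots+z_k$, where $z_j$ lies in the $j$th summand and $\|z_j\|^2=1/k$.

Let $v=(v_0,\dots,v_N)\in E^{N+1}$. Let $w=(w_0,\dots,w_N)$, with $w_i\in\mathbb R$ for even $i$ and $w_i\in\mathbb R^k$ for odd $i$. For $\lambda=(\tau,s)\in\mathbb R^{m-1}$ put
$$\mathcal A_\lambda(v)=\sum_iA_{ii}(\tau)\|v_i\|^2-2\sum_{i<N}a_i\langle v_{i+1},W(s)v_i\rangle,$$
$$\mathcal B_\lambda(w)=\sum_iB_{ii}(\tau)\|w_i\|^2-2\sum_{i<N}H_{ii}a_i\langle s,w_iw_{i+1}\rangle+\sum_{i,j\text{ even}}P_{ij}w_iw_j .$$
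Both forms are affine in $\lambda$.

Suppose $s=\rho\omega$ with $\|\omega\|=1$. Write $v_i=W(\omega)^i\tilde v_i$. Put $\tilde w_i=w_i$ for even $i$, and $w_i=\tilde w_i\omega+w_i^\perp$ with $w_i^\perp\perp\omega$ for odd $i$. Then
$$\mathcal A_\lambda(v)=\sum_{i,j}A_{ij}(\tau,\rho)\langle\tilde v_i,\tilde v_j\rangle,\qquad \mathcal B_\lambda(w)=\tilde w^T(B(\tau,\rho)+P)\tilde w+\sum_{i\text{ odd}}B_{ii}\|w_i^\perp\|^2.\tag{4.1}$$

Define $\hat p(\tau,\omega)$ by $\hat p_i=p_i(\tau)W(\omega)^iz$. Define $\hat q(\tau,\omega)$ by $\hat q_i=q_i(\tau)$ for even $i$ and $\hat q_i=q_i(\tau)\omega$ for odd $i$. Lemma 3.1 and (4.1) give two facts.

- The form $\mathcal A_{(\tau,r_0(\tau)\omega)}$ has $\hat p$ in its kernel and is positive definite on $\{v_0=0\}$.
- The form $\mathcal B_{(\tau,r_P(\tau)\omega)}$ has $\hat q$ in its kernel and is positive definite on $\{w_0=0,\ w_1=0\}$.

By polarization, $\langle W(\omega)y,W(s')y\rangle=(\omega\cdot s')\|y\|^2$. Hence, for all $(\tau',s')$,
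$$\mathcal A_{(\tau',s')}(\hat p)=p^TA(\tau',\omega\cdot s')p,\qquad \mathcal B_{(\tau',s')}(\hat q)=q^T(B(\tau',\omega\cdot s')+P)q.\tag{4.2}$$
From now on we fix $v_0=z$. The variables are $x=(v_1,\dots,v_N,w)$.

*Step 2: a chain of powers.* Let $\bar\omega=(0,\dots,0,1)$. Near $(\bar\tau,\bar\omega)$ we use the coordinates
$$u=(u_1,\dots,u_k)=(\omega_1,\dots,\omega_{k-1},\tau-\bar\tau).$$
For $j<k$, the orthogonal matrix $U=\Gamma_j\Gamma(\omega)$ satisfies $U+U^{-1}=2u_jI$. Thus $U^i+U^{-i}=2T_i(u_j)I$, where $T_i$ is the Chebyshev polynomial. Since also $\Gamma(\omega)^2=I$, we get
$$k\langle z_j,\hat p_i\rangle=p_i(\tau)T_i(u_j)\quad(j<k),\qquad k\langle z_k,\hat p_2\rangle=p_2(\tau).$$

We have $p_i(\bar\tau)\ne0$. By the first formula, every polynomial of degree at most $N$ in $u_j$ agrees, up to an analytic multiple of $u_k$, with an affine function of $\hat p(u)$. By the second formula and $p_2'(\bar\tau)\ne0$, another affine function of $\hat p(u)$ equals $u_k+O(u_k^2)$. Consequently $\hat p$ is an immersion at $u=0$, and there are affine functions $l_1,\dots,l_{k-1}$ of $v$ such that
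$$g_j(u):=l_j(\hat p(u))=u_{j+1}-u_j^N+u_k\psi_j(u),$$
where $\psi_j$ is analytic and $\psi_j(0)=0$. If $k=1$, there are no functions $l_j$.

The map $u\mapsto(u_1,g_1,\dots,g_{k-1})$ is a local diffeomorphism. Let $\varphi(t)$ be the preimage of $(t,0,\dots,0)$. Descending induction on $j$ gives $\varphi_k=O(\varphi_{j+1})$ and $\varphi_{j+1}(1+o(1))=\varphi_j^N$. Therefore
$$\varphi_k(t)=t^{N^{k-1}}(1+o(1)),\qquad \sum_jg_j(u)^2\ge c\|u-\varphi(u_1)\|^2.\tag{4.3}$$

*Step 3: the function.* Put
$$Q_\lambda(x)=\mathcal A_\lambda(v)+\mathcal B_\lambda(w)+\sum_jl_j(v)^2 .$$
Choose affine coordinates $\lambda$ on $\Pi$ in which $\Delta$ is a small neighbourhood of $\bar\lambda=(\bar\tau,r_0(\bar\tau)\bar\omega)$. Since $Q_\lambda$ is affine in $\lambda$, there is a quadratic function $f$ with $\xi f=Q_\lambda$ whenever $\xi\in\Pi$ has coordinates $\lambda$.

For $\lambda$ near $\bar\lambda$, the polynomial $Q_\lambda$ is convex when the $m-1$ variables $(w_0,w_1)$ are fixed. This proves the last assertion of the theorem.

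*Step 4: an analytic arc.* For $u=\varphi(t)$, define $\tilde\tau$ by $r_P'(\tilde\tau)=r_0'(\tau)$. This is possible because $r_P''<0$, and (3.2) gives $\tilde\tau-\tau=O(|u_k|^{\mu-1})$. Let $x(t)$ be the point with
$$v=\hat p(\tau,\omega),\qquad w=\bigl(\beta(\tau)/\tilde\beta(\tilde\tau)\bigr)^{1/2}\,\hat q(\tilde\tau,\omega).$$
The functions $l_j$ vanish at this point. By (4.2) and Lemma 3.1(iii), the terms depending on $\lambda$ cancel, and
$$Q_\lambda(x(t))=\beta(\tau)\bigl[r_0(\tau)-r_P(\tilde\tau)-r_P'(\tilde\tau)(\tau-\tilde\tau)\bigr]=\beta(\tau)\bigl[r_0(\tau)-r_P(\tau)\bigr]+O(u_k^{2\mu-2}).$$
Put $x_0=x(0)$. Using (3.2), (4.3) and the fact that $\hat p$ is an immersion, we find
$$f(x(t))=-\eta\beta(\bar\tau)\,t^\alpha(1+o(1))\,e,\qquad \|x(t)-x_0\|\ge c|t|.\tag{4.4}$$
In particular $f(x_0)=0$.

*Step 5: a lower estimate.* For $x$ near $x_0$, define $u$ by
$$\omega=w_1/\|w_1\|,\qquad q_1(\tau)=\|w_1\|/w_0.$$
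Then $u=O(\|x-x_0\|)$. Put $\lambda(x)=(\tau,r_P(\tau)\omega)$, which tends to $\bar\lambda$ as $x\to x_0$. Entries $0$ and $1$ of $w-w_0\hat q(u)$ vanish, and so does entry $0$ of $v-\hat p(u)$. By Step 1,
$$\mathcal B_{\lambda(x)}(w)\ge c\|w-w_0\hat q(u)\|^2,\qquad \mathcal A_{(\tau,r_0(\tau)\omega)}(v)\ge c\|v-\hat p(u)\|^2 .$$
Replacing $r_0$ by $r_P$ in the last form adds $-(\beta(\bar\tau)+o(1))(r_P(\tau)-r_0(\tau))$ to its value. Also $|g_j(u)|\le|l_j(v)|+O(\|v-\hat p(u)\|)$. Together with (3.2) and (4.3), these estimates give
$$Q_{\lambda(x)}(x)\ge c\Bigl(\|v-\hat p(u)\|^2+\|w-w_0\hat q(u)\|^2+\|u-\varphi(u_1)\|^2\Bigr)-\eta(\beta(\bar\tau)+o(1))\,u_k^\mu .\tag{4.5}$$

*Step 6: the case $\eta>0$.* By (4.4), $x_0$ is not a local weak minimum point. By (4.3),
$$u_k^\mu=O(\|u-\varphi(u_1)\|^\mu+|u_1|^\alpha).$$
Since $\mu>2$, inequality (4.5) yields $Q_{\lambda(x)}(x)\ge-O(\|x-x_0\|^\alpha)$.

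If $f(x)\in-C$, the affine function $\lambda\mapsto Q_\lambda(x)$ is nonpositive on $\Delta$. It is then bounded on $\Delta$ by a constant times $|Q_{\lambda(x)}(x)|$, because $\lambda(x)$ stays in a compact subset of the interior of $\Delta$. Thus $\|f(x)\|=O(\|x-x_0\|^\alpha)$. Along a descent curve $\gamma$, the nonzero polynomial map $f\circ\gamma$ is therefore $O(t^\alpha)$. Hence $2\deg\gamma\ge\alpha$, which proves (i).

*Step 7: the case $\eta<0$.* Suppose that $x$ is near $x_0$ and $f(x)\in-C$. Since $\mu$ is even, all the terms on the right of (4.5) must vanish. So $u_k=0$ and $u=\varphi(u_1)$, which forces $u=0$.

Thus $x$ differs from $x_0$ only by a factor $\theta>0$ in $w$, and $Q_\lambda(x)=(1-\theta^2)\mathcal A_\lambda(\hat p(0))$. The last factor is a nonconstant affine function of $\lambda$ vanishing at $\bar\lambda$, so it takes both signs on $\Delta$. Hence $\theta=1$, and $x_0$ is a strict local minimum point. By (4.4) it is of no order less than $\alpha$. $\square$

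**Remark 4.1.** Nonpolynomial algebraic curves do no better. If an algebraic curve has a half-branch at $0$ on which $f^+\in-\operatorname{int}C$, then some component of $f^+$ vanishes on that branch to a finite order at least $\alpha$. By Bézout's theorem the curve has degree at least $\alpha/2$.

## 5. A Lower Bound for Cubic Vector Functions

One quadratic and one cubic component already force exponential growth.

**Theorem 5.1.** *If $m\ge2$, $N\ge1$ and $n\ge3N+3$, then $K_C(n,3)\ge(3/2)^N$.*

*Proof.* By taking values in a two-dimensional subspace containing $e$, we may assume that $C=\mathbb R^2_+$. The quadratic map
$$T(y_1,y_2,y_3)=(y_1^2+y_2^2-y_3^2,\ 2y_1y_3,\ 2y_2y_3)$$
fixes $\bar y=(1,0,0)$ and satisfies $\|T(y)\|=\|y\|^2$. The third component of its $j$th iterate vanishes at $\bar y$ to order $F_j$, where $F_0=1$, $F_1=2$ and $F_{j+1}=F_j+F_{j-1}$. In particular $F_N\ge(3/2)^N$.

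We use the variables $v_0,\dots,v_N\in\mathbb R^3$ near the point $v_0=\dots=v_N=\bar y$, and ignore any others. Let $s$ be the third component of $v_N$. Put
$$\varepsilon_j=\|v_{j+1}-T(v_j)\|,\qquad\delta_j=\|v_j\|^2-1,\qquad U=\sum_{j<N}54^{-j}\varepsilon_j^2,\qquad V=\sum_{j<N}54^{-j}\delta_j^2,$$
and
$$f_1=\delta_0,\qquad f_2=-\delta_0+U-V-s^3 .$$
The quartic terms of $\varepsilon_j^2$ and $\delta_j^2$ cancel, so $f_2$ is cubic. Both components vanish at the base point.

Take a unit vector $v_0$ near $\bar y$ with positive components, and put $v_{j+1}=T(v_j)$. Then $f_1=0$ and $f_2=-s^3<0$. Shrinking $v_0$ slightly makes both components negative. So the base point is not a local weak minimum point.

Near the base point $|\delta_{j+1}|\le3(\varepsilon_j+|\delta_j|)$, so $\delta_{j+1}^2\le18(\varepsilon_j^2+\delta_j^2)$. Summing gives $V\le\delta_0^2+\frac13(U+V)$, that is, $V\le\frac32\delta_0^2+\frac12U$. If $f_1<0$ and $f_2<0$, it follows that
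$$s^3>|\delta_0|-\tfrac32\delta_0^2+\tfrac12U\ge\tfrac12U .$$
Thus $s>0$ and $\|v_N-T^N(v_0)\|=O(s^{3/2})$. Comparing third components, we get $s=O(\|v_0-\bar y\|^{F_N})$. Along a descent curve, the coordinate $s$ is therefore a nonzero polynomial vanishing to order at least $F_N$. $\square$

## 6. Optimality Conditions

We first show that two quadratic criteria can be tested along cubic curves in every dimension.

**Theorem 6.1.** *Let $m=2$ and let $f$ have degree at most $2$. Then $x_0$ is a local weak minimum point if and only if there is no descent curve at $x_0$ of degree at most $3$.*

*Proof.* Necessity is clear. For the converse, assume that $C=\mathbb R^2_+$, $x_0=0$ and $f(0)=0$, and that $0$ is not a local weak minimum point. Let $l_1,l_2$ be the linear parts of $f_1,f_2$.

A descent line exists if $l_1$ and $l_2$ are negative at a common point, or if both vanish. If only $l_2$ vanishes, then $f_2$ is negative on a nonempty open symmetric cone, and this cone contains a point where $l_1<0$. Again there is a descent line, and likewise if only $l_1$ vanishes.

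In the remaining case we may rescale so that $l_1=-l_2=l\ne0$. Then
$$\max\{f_1,f_2\}=S+|g|,\qquad g=l+R,$$
where $S$ and $R$ are quadratic forms. We use the same letters for their symmetric bilinear forms.

Put $X=\ker l$ and choose $b$ with $lb=1$. Near $0$, the set $\{g=0\}$ consists of the points $x+\psi(x)b$, $x\in X$, where $\psi$ is analytic and $\psi(x)=-R(x)(1+O(\|x\|))$. We have $|g(x+yb)|\ge\frac12|y-\psi(x)|$ near $0$, and $\nabla S(0)=0$. Therefore
$$\Phi(x):=S(x+\psi(x)b)=S(x)+2\psi(x)S(x,b)+\psi(x)^2S(b)$$
takes negative values arbitrarily near $0$.

We claim that there are $z,z'\in X$, $c>0$ and $p\le4$ with
$$\Phi(tz+t^2z')=-ct^p+O(t^{p+1}),$$
and that, if $p=4$, we also have $S(z,\cdot)=0$ and $R(z,\cdot)\ne0$ on $X$. If $S$ is negative somewhere on $X$, this holds with $p=2$. Otherwise let $Z$ be the kernel of $S|_X$, so that $S(x)\ge c\operatorname{dist}(x,Z)^2$ on $X$.

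Suppose first that $S(\cdot,b)$ does not vanish identically on $Z$.

- If $R|_Z\ne0$, then $\Phi(tz)=-2t^3R(z)S(z,b)+O(t^4)$ for $z\in Z$. A suitable $z$ gives $p=3$.
- Let $R|_Z=0$, but $R(z,z')\ne0$ for some $z\in Z$ and $z'\in X$. We may also assume $S(z,b)\ne0$. Then
$$\Phi(tz+t^2z')=t^4\,[S(z')-4R(z,z')S(z,b)]+O(t^5).$$
The bracket becomes negative when $z'$ is replaced by a small multiple of the appropriate sign.
- If $R$ vanishes on $Z\times X$, then $\psi(x)=O(\operatorname{dist}(x,Z)^2)$. Thus $\Phi\ge0$ near $0$, which is excluded.

Suppose now that $S(\cdot,b)=0$ on $Z$. Adding a vector of $X$ to $b$, we may assume that $S(\cdot,b)=0$ on $X$. Then $\Phi=S+\psi^2S(b)$, so $S(b)<0$. If $R|_Z=0$, then $\psi(x)=O(\|x\|\operatorname{dist}(x,Z))$, and again $\Phi\ge0$ near $0$. Hence $R(z)\ne0$ for some $z\in Z$, and $\Phi(tz)=t^4R(z)^2S(b)+O(t^5)$. The claim follows.

Put $x(t)=tz+t^2z'$, and let $\gamma$ be the Taylor polynomial of degree $3$ of $x(t)+\psi(x(t))b$. Then $g(\gamma(t))=O(t^4)$ and $S(\gamma(t))=\Phi(x(t))+O(t^5)$. If $p\le3$, then $\gamma$ is a descent curve.

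If $p=4$, add to $\gamma$ a term $t^3w$ with $w\in X$. This changes $g$ by $2t^4R(z,w)+O(t^5)$ and changes $S$ by $O(t^5)$. A suitable $w$ makes $g=O(t^5)$, and we obtain a descent curve. $\square$

Parabolas cannot replace cubic curves in this theorem, as the next example shows.

**Example 6.1.** Let $C=\mathbb R^2_+$ and $f(x)=(x_2-x_1^2-2x_2^2,\ -x_2+x_1^2+x_2^2)$. Both components are negative exactly when
$$x_2^2<x_2-x_1^2<2x_2^2,$$
and this set has $0$ in its closure. Along a descent curve $x_2/x_1^2\to1$. So a descent curve of degree at most $2$ would have $x_1=at+bt^2$ and $x_2=a^2t^2$, with $a\ne0$. But then $x_2-x_1^2=-2abt^3-b^2t^4$, which cannot lie between $a^4t^4$ and $2a^4t^4$ for all small $t>0$.

We can now collect the results.

**Theorem 6.2.** *Let $C\subset\mathbb R^m$, $m\ge2$, be a semialgebraic pointed closed convex cone with nonempty interior.*

(i) *If $m=2$, then $K_C(n,2)=3$ for all $n\ge2$.*

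(ii) *If $m\ge3$, there are $c,c'>0$, depending only on $C$, such that for all $n$*
$$c\,n^{m-1}\le K_C(n,2)\le c'n^{m-1},\qquad c\,n^{m-1}\le L_C(n,2)\le c'n^{m-1}.$$

(iii) *If $d\ge3$ and $n\ge6$, then*
$$(3/2)^{\lfloor n/3\rfloor-1}\le K_C(n,d)\le c(C,d)\,n^{m-1}(d-1)^n .$$

*The lower bounds remain valid when $C$ is not semialgebraic.*

*Proof.* Part (i) follows from Theorem 6.1 and Example 6.1. The upper bounds in (ii) and (iii) are Theorem 2.2, and the lower bound in (iii) is Theorem 5.1. For $n\ge5m2^m$, the lower bounds in (ii) follow from Theorem 4.1 with the largest odd $N\le n/(m2^m)$. The remaining values of $n$ are covered by decreasing $c$, since both quantities are at least $1$. $\square$

**Remark 6.1.** Take $C=\mathbb R^m_+$ with $m\ge3$. By (ii), at an isolated solution $x_0$ of $m$ quadratic inequalities $f_i\le0$, all active at $x_0$, there is a local error bound
$$\|x-x_0\|\le c\,\bigl(\max_if_i(x)\bigr)^\theta$$
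with $\theta$ of order $n^{1-m}$. This order cannot be improved.

**Remark 6.2.** The upper bounds extend to minimization over a set $\{g_1\le0,\dots,g_l\le0\}$, where the $g_j$ have degree at most $d$, are active at $x_0$, and satisfy $\nabla g_j(x_0)u<0$ for a common direction $u$. A feasible improving point near $x_0$ can be moved along $u$ to a strictly feasible improving point. Theorem 2.2, applied to $(f,g)$ and the cone $C\times\mathbb R^l_+$, then gives a feasible descent curve. For quadratic data its degree is $O(n^{m+l-1})$.
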